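# Sphere Packings in an Optimal Control Problem Governed by a Kirchhoff-Type Variational Inequality with a Flat Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Kirchhoff-type variational inequality in a smooth bounded domain of $\mathbb R^N$, $N\ge2$, with zero obstacle and load $\lambda(|u|^{q-2}u+w)$, where $2<q<\min\{4,2^*\}$. The controls $w$ are convex, uniformly positive, uniformly bounded, and uniformly Lipschitz. For large $\lambda$, each solution either has size $\lambda^{1/(4-q)}$ and no interior contact with the obstacle, or is bounded independently of $\lambda$. If the domain is convex and the control is constant, the solutions of the second kind are exactly the sums of copies of one radial profile on disjoint equal balls, whose number and radius satisfy one algebraic equation. In every smooth domain and for every admissible control, they are close to such sums outside a set of vanishing measure. For costs that are coercive in the state, the optimal value of the control problem converges to an explicit expression containing the optimal sphere packing density of $\mathbb R^N$.

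## 1. Introduction

Throughout, $\Omega\subset\mathbb R^N$ ($N\ge2$) is a smooth bounded domain, $a,b>0$, $2<q<\min\{4,2^*\}$, and $p=q-1$. Here $2^*=2N/(N-2)$, with $2^*=\infty$ if $N=2$. We write $\|u\|^2=\int|\nabla u|^2$, $d(x)=\operatorname{dist}(x,\partial\Omega)$, and
$$\mathcal K=\{u\in H_0^1(\Omega):u\le0\text{ a.e.}\}.$$

Fix $C_0>1$. Let $\mathcal W$ consist of the restrictions to $\overline\Omega$ of the convex, $C_0$-Lipschitz functions $w$ on $\mathbb R^N$ with $C_0^{-1}\le w\le C_0$ in $\Omega$. This set is convex and compact in $C(\overline\Omega)$. Given a nonempty closed convex set $\mathcal U\subset\mathcal W$, we consider
$$(\mathcal P_\lambda)\qquad \inf_{w\in\mathcal U,\ u\in S(w)}J(w,u),\qquad J(w,u)=\int_\Omega g(x,u)\,dx+\int_\Omega l(x,w)\,dx,$$
where $S(w)$ is the set of states $u\in\mathcal K$ satisfying
$$(a+b\|u\|^2)\int_\Omega\nabla u\cdot\nabla(z-u)\,dx\ge\lambda\int_\Omega(|u|^{q-2}u+w)(z-u)\,dx,\quad\forall z\in\mathcal K.\tag{1}$$

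Control problems for variational inequalities go back to Lions [1] and Barbu [2]. Wang, Wu, and Zhou [3] introduced the Kirchhoff-type problem, for more general obstacles and nonlinearities. Using Szulkin's critical point theory [4], they obtained two states and an optimal pair. Their work leaves open what the full solution set is and which of its elements the optimization selects.

The closest earlier results concern local equations. Extending the moving plane method [5–7], Gui [8] and Cortázar et al. [9] proved symmetry of compactly supported solutions of non-Lipschitz equations in $\mathbb R^N$. Brock [10] decomposed solutions in balls, and decaying solutions in $\mathbb R^N$, into radial pieces. Pucci and Serrin [11] and Serrin and Tang [12] proved uniqueness of radial profiles. These results require a symmetric domain or vanishing Cauchy data. For a singularly perturbed Neumann problem, Gui and Wei [13] located a fixed number of spikes through a packing problem, and Ao et al. [14] constructed solutions with a small positive density of spikes. These constructions do not describe all solutions.

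Our aim is to describe all states of (1) that remain bounded as $\lambda\to\infty$, with no assumption of minimality or on the Morse index. The other states are large and do not touch the obstacle. We prove the following.

- If $\Omega$ is convex, $w$ is constant, and $\lambda$ is large, the bounded states correspond exactly to packings of $\Omega$ by equal balls whose number and radius satisfy (7) (Theorem 3).
- For every smooth $\Omega$ and every $w\in\mathcal W$, the bounded states are asymptotically packings, in measure (Theorem 4). The exact statement fails in an annulus.
- If $g$ is coercive, the limit of $(\mathcal P_\lambda)$ is explicit in terms of the sphere packing density. Optimal states attain this density wherever the limiting control is minimal and separation from the obstacle lowers the cost (Theorem 5).

The main new tool is Proposition 4. It shows that the mean stress of a translation-invariant ensemble of bounded entire solutions is negative semidefinite and vanishes only for packings. Its proof applies a Hamiltonian identity, of the kind studied by Gui [15], to the minimum of a solution over a growing segment. Nonflat obstacles and nonconvex controls are not treated, and we do not count the large states.

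Section 2 collects definitions and known facts. Section 3 classifies the states, and Section 4 treats $(\mathcal P_\lambda)$.

## 2. Preliminary

For $u\in\mathcal K$, put
$$v=-u,\qquad \varepsilon^2=(a+b\|u\|^2)/\lambda.\tag{2}$$
If $u\in S(w)$, the Lewy–Stampacchia inequality [16] gives $v^p-w\le-\varepsilon^2\Delta v\le(v^p-w)^+$. Since $q<2^*$, a bootstrap yields $v\in W^{2,s}(\Omega)$ for all $s<\infty$. Hence $u\in S(w)$ if and only if $v$ has this regularity and
$$-\varepsilon^2\Delta v=(v^p-w)\chi_{\{v>0\}},\quad v\ge0\ \text{ in }\Omega,\qquad v=0\ \text{ on }\partial\Omega.\tag{3}$$
In particular, $v\in C^1(\overline\Omega)$ and $\nabla v=0$ at interior zeros of $v$.

For a constant $m>0$, we also consider $W^{2,s}_{\rm loc}$ solutions of
$$-\Delta V=(V^p-m)\chi_{\{V>0\}},\qquad V\ge0\quad\text{in }\mathbb R^N.\tag{4}$$
They satisfy $-\Delta V\ge V^p-m$ in $\mathbb R^N$ and are real analytic in $\{V>0\}$.

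**Definition 1.** A state is *attached* if $\varepsilon\le1$ in (2), and *detached* otherwise. A *blister* is a nonzero, compactly supported solution of (4) with $m=1$ that is radial and nonincreasing about some point.

For $w\in\mathcal W$, set $m_w=\min_{\overline\Omega}w$ and $\Omega_w=\{x\in\Omega:w(x)=m_w\}$.

**Definition 2.** The *packing density* $\Theta_N$ is the limit, as $L\to\infty$, of the largest fraction of $(0,L)^N$ covered by disjoint unit balls contained in it.

**Theorem 1** (Szulkin [4]). *Let $C\ni0$ be a closed convex subset of a Hilbert space, and let $\Phi$ be a $C^1$ functional with $\Phi(0)=0$. Suppose that $\Phi\ge\alpha>0$ on $C\cap\partial B_\rho$ and that $\Phi(e)\le0$ for some $e\in C\setminus\overline{B_\rho}$. Suppose also that every sequence $v_n\in C$ with $\Phi(v_n)$ bounded and $\langle\Phi'(v_n),z-v_n\rangle\ge-o(1)\|z-v_n\|$ on $C$ has a convergent subsequence. Then some $v\in C$ satisfies $\Phi(v)\ge\alpha$ and $\langle\Phi'(v),z-v\rangle\ge0$ for all $z\in C$.*

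**Theorem 2** (Gidas and Spruck [17, 18]; see also [19]). *Let $1<p<2^*-1$. A bounded nonnegative solution of $-\Delta V=V^p$ in $\mathbb R^N$, or in a half-space with zero boundary values, vanishes identically.*

We use Young measures on a space of functions, as in Alberti and Müller [20]. Let $\mathcal X$ be a closed ball about $0$ in $C^{1,1/2}(\mathbb R^N)$, with the topology of $C^1_{\rm loc}$. It is compact, metrizable, and translation invariant. Any sequence of measurable maps $x\mapsto V_n^x$ from $\Omega$ to $\mathcal X$ has a subsequence for which
$$\int_\Omega\Psi(x,V_n^x)\,dx\to\int_\Omega\mathbb E_x\Psi(x,V)\,dx\tag{5}$$
for all Carathéodory functions $\Psi$ with $\sup_V|\Psi(\cdot,V)|\in L^1(\Omega)$. Here $\mathbb E_x$ is the expectation for a probability measure $\mathbb P_x$, which for a.e. $x$ is carried by the cluster points of $(V_n^x)$.

**Lemma 1.** *Let $V\ge0$ be continuous on $\mathbb R^N$ and analytic in $\{V>0\}$. Let $U$ be a component of $\{V>0\}$ and $\sigma$ a reflection. If $V=V\circ\sigma$ on a nonempty open subset of $U\cap\sigma U$, then $V\chi_U$ is invariant under $\sigma$.*

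*Proof.* By analyticity, $V=V\circ\sigma$ on a component $U'$ of $U\cap\sigma U$. At each point of $\partial U'$ one of these two functions vanishes, so both do. Thus $\partial U'\cap U=\emptyset$, and $U'=U=\sigma U$. ∎

## 3. Classification of Solutions for a Kirchhoff-Type Variational Inequality

Below, $c$ and $C$ denote positive constants independent of $\lambda$, of $w\in\mathcal W$, and of the solution.

**Proposition 1.** *Let $\lambda$ be large, $w\in\mathcal W$, and $u\in S(w)$. If $u$ is attached, then $|u|\le C$ and $\varepsilon\le C\lambda^{-1/4}$. If $u$ is detached, then*
$$c\lambda^{1/(4-q)}d\le-u\le C\lambda^{1/(4-q)}d\quad\text{in }\Omega.$$

*Proof.* We first show that every solution of (3) satisfies $M:=\max v\le C\max\{1,\varepsilon^{2/(p-1)}\}$. Otherwise, along a sequence, $M\to\infty$ and $\eta=\varepsilon M^{(1-p)/2}\to0$. Let $x_0$ be a maximum point. By elliptic estimates, a subsequence of $M^{-1}v(x_0+\eta\,\cdot)$ converges to a nonzero solution excluded by Theorem 2.

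If $\varepsilon\le1$, then $\varepsilon^2\|v\|^2\le\int v^q\le C$. By (2), $\lambda\varepsilon^4\le a+Cb$.

If $\varepsilon>1$ and $\lambda>2a$, then $v\ne0$. Put $A=\varepsilon^{2/(p-1)}$ and $W=v/A$. Then $W\le C$ and
$$-\Delta W=(W^p-A^{-p}w)\chi_{\{W>0\}}.$$
Thus $W$ is bounded in $C^{1,1/2}(\overline\Omega)$. Also $\|W\|^2\le\int W^q\le C\|W\|^q$, so $\|W\|\ge c$. Now (2) reads $\lambda A^{p-1}=a+bA^2\|W\|^2$, whence $c\lambda\le A^{4-q}\le C\lambda$.

As $\lambda\to\infty$, every $C^1(\overline\Omega)$ cluster point of $W$ is therefore a positive solution of $-\Delta W=W^p$. Hopf's lemma and compactness give $cd\le W\le Cd$. ∎

The next proof uses the small-measure form of the moving plane method [7] and cones of monotonicity at the boundary, as in [21].

**Proposition 2.** *Let $\Omega$ be convex. There is $\varepsilon_0>0$ such that, if $v$ solves (3) with $w=1$ and $\varepsilon<\varepsilon_0$, then $(v\chi_U)(\varepsilon\,\cdot)$ is a blister for each component $U$ of $\{v>0\}$.*

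*Proof.* Since $v$ and $\nabla v$ vanish on $\partial U\cap\Omega$, the function $v\chi_U$ belongs to $W^{2,s}_{\rm loc}(\Omega)$ and solves the same equation. We replace $v$ by this function, extended by zero. It is Lipschitz, and $\nabla v|_U$ extends continuously to $\overline U$.

*Step 1: Moving planes.* For small $\rho>0$ we have $\Omega=D+B_\rho$, where $D=\{x\in\Omega:d\ge\rho\}$ is convex. For a unit vector $e$, let $t_e=\min_{z\in D}z\cdot e$. Let $x^t$ be the reflection of $x$ in $\{x\cdot e=t\}$, and put
$$v_t(x)=v(x^t),\qquad \Sigma_t=\{x\in\Omega:x\cdot e<t\}.$$
If $x\cdot e<t<t_e$, then $x^t$ is strictly closer than $x$ to every point of $D$. Therefore
$$x\in\overline\Omega,\quad x\cdot e<t<t_e\quad\Longrightarrow\quad x^t\in\Omega.\tag{6}$$

We claim that one of the following holds:

- (A) $\partial_ev\ge0$ in $\Sigma_{t_e}$.
- (B) For some $t<t_e$, $v\equiv v_t$ and $\partial_ev\ge0$ in $\Sigma_t$.

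For $t<t_e$, the function $\varphi=(v-v_t)^+\chi_{\Sigma_t}$ belongs to $H_0^1(\Sigma_t)$ and vanishes outside $U$. Since $-\varepsilon^2\Delta v_t\ge v_t^p-1$ in $\Sigma_t$,
$$\varepsilon^2\int|\nabla\varphi|^2\le p(\max v)^{p-1}\int\varphi^2.$$
By the Faber–Krahn inequality, $\varphi=0$ whenever $|\{\varphi>0\}|$ is below a threshold independent of $t$.

Let $t$ be the supremum of the $t'<t_e$ such that $v\le v_{t''}$ in $\Sigma_{t''}$ for all $t''\le t'$. If $t=t_e$, then (A) holds. Suppose $t<t_e$. If $v<v_t$ throughout $U\cap\Sigma_t$, then $|\{v>v_{t'}\}\cap\Sigma_{t'}|\to0$ as $t'\downarrow t$, contrary to the definition of $t$. Hence $v=v_t$ somewhere in $U\cap\Sigma_t$. The strong maximum principle and Lemma 1 give (B).

*Step 2: The gradient vanishes on $\partial U$.* Suppose that $\nabla v(x_0)\ne0$ at some $x_0\in\partial U\cap\partial\Omega$. Then $\nabla v(x_0)$ is a positive multiple of the inner normal $e_0$, and $v>0$ in $\Omega$ near $x_0$. Put $\theta=\rho/(4\operatorname{diam}\Omega)$ and let $|e-e_0|<\theta$.

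Alternative (B) is impossible in each of the three cases:

- If $x_0\cdot e<t$, then $x_0^t$ is an interior zero of $v$ by (6), so symmetry gives $\nabla v(x_0)=0$.
- If $x_0\cdot e>t$, then (6), applied to $x_0^t\in\overline U$, gives $x_0\in\Omega$.
- If $x_0\cdot e=t$, then symmetry gives $\partial_ev(x_0)=0$, although $e\cdot e_0>0$.

Thus (A) holds. For $z\in D$, convexity gives $(z-x_0)\cdot e_0\ge\rho$. Hence $(z-x)\cdot e\ge\rho/4$ for $x\in\Omega\cap B_{\rho/2}(x_0)$. It follows that $\partial_ev\ge0$ in $\Omega\cap B_{\rho/2}(x_0)$ for all these $e$. In particular, $v>0$ in the cone
$$\{x_0+se:0<s<\rho/2,\ |e|=1,\ |e-e_0|<\theta\}\subset\Omega.$$

Let $x_1=x_0+\rho e_0/4$. The balls $B^\pm$ with centers $x_1\pm\rho e_0/8$ and radius $\eta=\theta\rho/20$ lie in this cone. Monotonicity gives $v\ge v(x_1)$ on $B^+$ and $v\le v(x_1)$ on $B^-$. So $v-1$ does not change sign on one of these balls, and there
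$$-\varepsilon^2\Delta|v-1|=|v^p-1|\ge|v-1|.$$
By analyticity, $v\not\equiv1$ on that ball. Testing with its first Dirichlet eigenfunction gives $\varepsilon^2\lambda_1(B_\eta)\ge1$. This is false for $\varepsilon<\varepsilon_0:=\lambda_1(B_\eta)^{-1/2}$.

*Step 3: Radial symmetry.* By Step 2, $v\in W^{2,s}(\mathbb R^N)$ solves the equation in all of $\mathbb R^N$. Step 1 now applies with half-spaces $\Sigma_t$ and $t_e=\infty$. Since $v\ne0$ has compact support, (B) holds for every $e$. Each plane of symmetry contains the barycenter of $v$, so $v$ is radial and nonincreasing about this point. ∎

Uniqueness of such profiles is the subject of [11, 12]. We include a short proof, adapted from the Wronskian argument for the Choquard equation (see [22]).

**Proposition 3.** *Up to translation, there is exactly one blister.*

*Proof.* Let $\Omega$ be a ball and $\varepsilon<\varepsilon_0$. On the cone $\{v\ge0\}\subset H_0^1(\Omega)$, the functional
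$$\Phi(v)=\frac{\varepsilon^2}2\|v\|^2+\int v-\frac1q\int|v|^q$$
has the geometry required in Theorem 1. For a sequence as in that theorem, the choice $z=2v_n$ gives $(q/2-1)\varepsilon^2\|v_n\|^2\le C+o(1)\|v_n\|$. Choosing $z$ to be a weak limit then gives strong convergence of a subsequence. Thus (3) has a nonzero solution with $w=1$, and Proposition 2 provides a blister.

Now take two blisters centered at $0$, with heights $h_1,h_2$. Rescale them to functions $V_i$ with $V_i(0)=1$ and $-\Delta V_i=V_i^p-m_i$ in $B_{R_i}=\{V_i>0\}$, where $m_i=h_i^{-p}$. The functions $\phi_i=-V_i'/r\ge0$ satisfy
$$(r^{N+1}\phi_i')'+pr^{N+1}V_i^{p-1}\phi_i=0,\qquad \phi_i(0)=\frac{1-m_i}N,\qquad\phi_i(R_i)=0.$$
By uniqueness for this linear equation, $\phi_i>0$ on $[0,R_i)$.

Suppose $m_1<m_2$. On any interval $[0,r)$ on which $\phi_1>\phi_2$, we have $V_1<V_2$ away from $0$, and
$$\big(r^{N+1}(\phi_1'\phi_2-\phi_1\phi_2')\big)'=pr^{N+1}(V_2^{p-1}-V_1^{p-1})\phi_1\phi_2>0.$$
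So $\phi_1/\phi_2$ increases, and $\phi_1>\phi_2$ persists on $[0,\min\{R_1,R_2\})$. Hence $V_1<V_2$ at the endpoint, which forces $R_1<R_2$. But then $0=\phi_1(R_1)\ge\phi_2(R_1)>0$. Therefore $h_1=h_2$, and the blisters coincide. ∎

Let $R$ be the radius of the blister, and write the blister as $Q(\cdot/R)$, so that $\{Q>0\}=B_1$. A *packing of level $m$ and radius $r$* is a function
$$P(x)=m^{1/p}\sum_iQ\Big(\frac{x-x_i}r\Big),$$
where the balls $B_r(x_i)$ are disjoint. The sum may be empty or infinite. Put $R_m=Rm^{(1-p)/(2p)}$. Then $P$ solves $-\varepsilon^2\Delta P=(P^p-m)\chi_{\{P>0\}}$ when $r=\varepsilon R_m$. For $k$ balls, relation (2) becomes
$$\lambda r^2=R_m^2\big(a+b\,k\,m^{2/p}r^{N-2}\|Q\|^2\big).\tag{7}$$

For a solution of (4), define the stress tensor
$$T[V]=\nabla V\otimes\nabla V-\Big(\frac12|\nabla V|^2-\frac{V^q}q+mV\Big)\mathrm{Id}.$$

**Proposition 4.** *Let $\mathbb P$ be a translation-invariant probability measure on $\mathcal X$ carried by solutions of (4). Then $\mathbb E\,T[V](0)$ is negative semidefinite. If it is zero, then $V$ is almost surely a packing of level $m$ and radius $R_m$.*

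*Proof.* By scaling, we may take $m=1$. Put $f(s)=s^p-1$ and $F(s)=s^q/q-s$. Fix a unit vector $e$, and use coordinates $x=(s,y)\in\mathbb R\times\mathbb R^{N-1}$ with $s=x\cdot e$.

*Step 1: A monotonicity formula.* Define
$$Z(t,y)=\min_{|s|\le t}V(s,y),\qquad t>0.$$
This function is bounded and Lipschitz, uniformly in $V$, and $Z_t\le0$. On each strip $t_0<t<2t_0$,
$$Z(t,y)=\min\{V(\pm(t-c),y):0\le c\le2t_0\}.\tag{8}$$
As a function of $(t,y)$, each member of this family is a supersolution of $-\Delta V=f(V)$. So are finite minima of them, by Kato's inequality, and $Z$ is a uniform limit of such minima. Hence
$$\nu:=-\Delta_{t,y}Z-f(Z)$$
is a nonnegative measure on $\{t>0\}$.

With $Y=(0,1)^{N-1}$, define for a.e. $t$
$$H(t)=\mathbb E\int_Y\Big(\frac12Z_t^2-\frac12|\nabla_yZ|^2+F(Z)\Big)dy.$$
At a point of differentiability, $Z$ is touched from above by a member of the family (8). There $\nabla Z=(\pm V_s,\nabla_yV)(s,y)$ for some $|s|\le t$. Consequently,
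$$H(0+)=\mathbb E\,\big(e\cdot T[V](0)e\big).$$

Let $Z^\delta$ and $\nu^\delta$ be mollifications in $(t,y)$, and define $H_\delta$ using $Z^\delta$. The $t$-derivative of its integrand is
$$Z_t^\delta\big(\Delta Z^\delta+f(Z^\delta)\big)-\operatorname{div}_y(Z_t^\delta\nabla_yZ^\delta).$$
The divergence has zero expectation by translation invariance, and $\Delta Z^\delta+f(Z^\delta)=-\nu^\delta+O(\delta)$. Thus, for $t>\delta$ and every $y$,
$$H_\delta'(t)=\mathbb E\big(|Z_t^\delta|\,\nu^\delta\big)(t,y)+O(\delta).\tag{9}$$
Since $H_\delta\to H$ in $L^1_{\rm loc}$, the function $H$ is nondecreasing.

*Step 2: The sign.* Integrate $Z^\delta\nu^\delta\ge0$ over $(1,L)\times Y$ and take expectations. After integration by parts, the lateral boundary terms cancel. Letting $\delta\to0$ gives
$$\mathbb E\int_1^L\!\!\int_Y\big(|\nabla Z|^2-Zf(Z)\big)\ge-C.$$
Moreover, $\int_0^\infty Z_t^2\,dt\le C$, because $Z$ is bounded, Lipschitz, and monotone in $t$. Since $F(s)-\frac12sf(s)\le-s/2$ for $s\ge0$, we obtain
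$$\int_1^LH\,dt\le C-\frac{L-1}2\,\mathbb E\inf_sV(s,0).$$
Dividing by $L$ and using monotonicity,
$$\mathbb E\,\big(e\cdot T[V](0)e\big)\le H(t)\le-\frac12\,\mathbb E\inf_sV(s,0)\le0.\tag{10}$$
This proves the first assertion.

*Step 3: Equality gives reflections.* Assume now that the mean stress is zero. By (10), $H\equiv0$ and $\inf_sV(s,0)=0$ almost surely. The variables $\inf_{s\ge j}V(s,0)$, $j\in\mathbb Z$, have the same law and tend to $0$ as $j\to-\infty$. So they all vanish almost surely, and the same holds for the infima over $s\le j$. By invariance and Fubini's theorem, almost surely
$$\liminf_{s\to+\infty}V(s,y)=\liminf_{s\to-\infty}V(s,y)=0\quad\text{for a.e. }y.\tag{11}$$

Since $H_\delta'\to0$ in distributions, (9) gives $\mathbb E\int_K|Z_t^\delta|\nu^\delta\to0$ for compact $K\subset\{t>0\}$. By Fatou's lemma along $\delta=1/j$, almost surely $\liminf\int_K|Z_t^\delta|\nu^\delta=0$ for all such $K$. This implies that
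$$\nu=0\text{ on every open set on which }\operatorname{ess\,sup}Z_t<0.\tag{12}$$
Call $\tau\in\mathbb R$ *good* if (12) holds for the translate $V(\tau+\cdot,\cdot)$. By invariance and Fubini's theorem, almost surely a.e. $\tau$ is good. Fix such a $V$.

A *chord* is a segment $[\alpha,\beta]\times\{y\}$ such that, for some $z>0$,

- $V=z$ at both ends and $V>z$ between them;
- $V_s(\alpha,y)>0>V_s(\beta,y)$.

A chord lies in one component $U$ of $\{V>0\}$. We claim that $V\chi_U$ is symmetric about the perpendicular bisector of the chord.

By the implicit function theorem, the chord belongs to a $C^1$ family of chords, parametrized by $(z,y)$ in a small ball. Let $\tau(z,y)=(\alpha+\beta)/2$. If $\tau$ is not constant, the image of $\{\nabla\tau\ne0\}$ contains an interval. So there is $(z_1,y_1)$ at which $\nabla\tau\ne0$ and the value $\tau_1=\tau(z_1,y_1)$ is good.

Let $t_1$ be the half-length of that chord. Near $(t_1,y_1)$, the function $Z$ of the translate by $\tau_1$ is
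$$Z(t,y)=\min\{V(\tau_1-t,y),\,V(\tau_1+t,y)\},$$
and $Z_t\le-c<0$. By (12), $-\Delta Z=f(Z)$ there. Both functions in the minimum solve the same equation and touch $Z$ from above at $(t_1,y_1)$. By the strong maximum principle, they coincide nearby. Hence $\tau\equiv\tau_1$ near $(z_1,y_1)$, a contradiction.

Thus $\tau$ is constant. So $V$ agrees with its reflection near an end of the chord, and Lemma 1 proves the claim.

*Step 4: The components are balls.* Almost surely, (11) and the claim hold for every $e$ in a countable dense set $\mathcal D$ of directions containing the coordinate vectors. Fix such a $V$ and a component $U$, and put $W=V\chi_U$.

For $e\in\mathcal D$, choose a line parallel to $e$ that satisfies (11) and meets $U$ at a point $x$. By Sard's theorem, the restriction of $V$ to this line has a regular value in $(0,V(x))$. This gives a chord in $U$. So $W$ has a plane of symmetry normal to each $e\in\mathcal D$.

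The periods of $W$ form a closed subgroup of $\mathbb R^N$. It is invariant under the linear parts of these reflections, and hence under $O(N)$. Since $N\ge2$, it is $\{0\}$ or $\mathbb R^N$, and (11) excludes the latter.

Composing the reflections in the coordinate directions shows that $W$ is symmetric about a point $x_0$. If a reflection $\sigma$ preserves $W$, then $W$ is also symmetric about the point $\sigma x_0$. So $2(\sigma x_0-x_0)$ is a period, and $\sigma x_0=x_0$. Thus every plane of symmetry contains $x_0$, and by density $W$ is radial about $x_0$.

Suppose that $W(r_1)<W(r_2)$ with $0<r_1<r_2$. Take a line in a coordinate direction that satisfies (11) and passes within distance $r_1$ of $x_0$. It contains a chord through a point of radius $r_2$, at a level between $W(r_1)$ and $W(r_2)$. This chord contains no point of radius $r_1$, so its bisector misses $x_0$. This is impossible.

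Hence $W$ is nonincreasing, and it tends to $0$ by (11). If $U=\mathbb R^N$, then $\Delta W\ge1/2$ outside a ball, contrary to the boundedness of $\nabla W$. So $W$ is a blister, and Proposition 3 completes the proof. ∎

Next let $v_n$ solve (3) with $\varepsilon_n\to0$ and $w_n\to w$ in $\mathcal W$. By the proof of Proposition 1 and elliptic estimates, the functions $v_n(\varepsilon_n\cdot)$ are uniformly bounded in $C^{1,1/2}$ up to the boundary. Let $\tilde v_n$ be $v_n$ smoothly cut off in the layer $\{d<2\varepsilon_n\}$. Then the functions $V_n^x=\tilde v_n(x+\varepsilon_n\cdot)$ lie in a fixed $\mathcal X$. We pass to a subsequence for which (5) holds.

**Proposition 5.** *For a.e. $x\in\Omega_w$, the measure $\mathbb P_x$ is translation invariant and is carried by packings of level $m_w$ and radius $R_{m_w}$. For a.e. $x\in\Omega\setminus\Omega_w$, it is the Dirac mass at $0$.*

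*Proof.* Translating $V_n^x$ by $\xi$ amounts to replacing $x$ by $x+\varepsilon_n\xi$. Hence $\mathbb P_x$ is translation invariant for a.e. $x$. Every cluster point of $V_n^x$ solves (4) with $m=w(x)$. Put
$$T_n=\varepsilon_n^2\nabla v_n\otimes\nabla v_n-\Big(\frac{\varepsilon_n^2}2|\nabla v_n|^2-\frac{v_n^q}q+w_nv_n\Big)\mathrm{Id}.$$
By (5), $T_n$ and $v_n$ converge weakly* in $L^\infty$ to $\overline T(x)=\mathbb E_xT[V](0)$ and $\bar v(x)=\mathbb E_xV(0)$. Proposition 4 gives $\overline T\le0$ a.e.

Equation (3) gives $\operatorname{div}T_n=-v_n\nabla w_n$. On $\partial\Omega$, with outer normal $\mathbf n$, we have $T_n\mathbf n=\beta_n\mathbf n$, where $\beta_n=\varepsilon_n^2|\nabla v_n|^2/2\ge0$. Hence, for Lipschitz vector fields $X$,
$$\int_{\partial\Omega}\beta_nX\cdot\mathbf n=\int_\Omega T_n:\nabla X-\int_\Omega v_n\nabla w_n\cdot X.\tag{13}$$

First take $X=-(1-d/\theta)^+\nabla d$ with $\theta$ small. Then $X=\mathbf n$ on $\partial\Omega$, and $\nabla X=\theta^{-1}\nabla d\otimes\nabla d+O(1)$ in $\{d<\theta\}$. Since $\overline T\le0$, we get $\limsup\int_{\partial\Omega}\beta_n\le C\theta$. Therefore $\int_{\partial\Omega}\beta_n\to0$.

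Next take $X=x-x_0$, where $x_0\in\overline\Omega$ and $w(x_0)=m_w$. By convexity, $\nabla w_n\cdot X\ge w_n-w_n(x_0)$. So (13) yields
$$0\ge\int_\Omega\operatorname{tr}\overline T\ge\int_\Omega\bar v\,(w-m_w)\ge0.$$
Thus $\overline T=0$ a.e., and $\bar v=0$ a.e. outside $\Omega_w$. Proposition 4 and translation invariance give the two conclusions. ∎

**Theorem 3.** *Let $\Omega$ be convex. There is $\lambda_*>0$ such that, for $\lambda>\lambda_*$ and every constant control $w\equiv m\in[C_0^{-1},C_0]$, the attached solutions of (1) are exactly the functions*
$$u(x)=-m^{1/p}\sum_{i=1}^kQ\Big(\frac{x-x_i}r\Big),$$
*where $k\ge0$, the balls $B_r(x_i)\subset\Omega$ are disjoint, and $(k,r)$ satisfies (7). Every other solution satisfies $u\le-c\lambda^{1/(4-q)}d$.*

*Proof.* If $u$ is attached, then $m^{-1/p}v$ solves (3) with control $1$ and with $\varepsilon R_m/R$ in place of $\varepsilon$. By Proposition 1, this number is less than $\varepsilon_0$ for large $\lambda$. Propositions 2 and 3 show that $v$ is a packing of radius $r=\varepsilon R_m$, and (2) gives (7).

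Conversely, these functions satisfy (2) and (3) with $\varepsilon=r/R_m$. Since $kr^N\le C$, relation (7) gives $\lambda r^4\le C(1+r^2)$. So they are attached for large $\lambda$. The last assertion is part of Proposition 1. ∎

**Theorem 4.** *Let $\Omega$ be any smooth bounded domain and let $\delta>0$. There is $\lambda_\delta>0$ with the following property. If $\lambda>\lambda_\delta$, $w\in\mathcal W$, and $u\in S(w)$ is attached, then there is a packing $P$ of level $m_w$ and radius $\varepsilon R_{m_w}$, with its balls in $\Omega\cap\{w<m_w+\delta\}$, such that*
$$\big|\{x\in\Omega:|u+P|+\varepsilon|\nabla(u+P)|>\delta\}\big|<\delta.$$

*Proof.* Suppose that this fails along a sequence $\lambda_n\to\infty$. Then $\varepsilon_n\to0$. We may assume that $w_n\to w$ and that Proposition 5 applies. Write $m_n=m_{w_n}$, so that $m_n\to m_w$.

Fix $L$, and let $C_n(x)=x+\varepsilon_n(0,L)^N$. Call $x$ *admissible* if $C_n(x)\subset\Omega$ and there is a packing $P_x$ of level $m_n$ and radius $\varepsilon_nR_{m_n}$ such that

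- $|v_n-P_x|+\varepsilon_n|\nabla(v_n-P_x)|\le\delta$ on $C_n(x)$;
- either $P_x=0$, or $w_n<m_n+\delta$ on $C_n(x)$.

For $x\in\Omega_w$, let $\Psi(x,V)$ be the $C^1([0,L]^N)$ distance from $V$ to the packings of level $m_w$ and radius $R_{m_w}$. For other $x$, let it be the distance to $0$. By (5) and Proposition 5, $\Psi(x,V_n^x)\to0$ in $L^1(\Omega)$. So the admissible points have measure $|\Omega|-o(1)$.

Averaging over translates of the grid $\varepsilon_nL\mathbb Z^N$, we find one whose cubes with admissible corner cover all of $\Omega$ except a set of measure $o(1)$. In each such cube, retain the balls of $P_x$ that it contains. Together they form a packing, which agrees with $P_x$ except within distance $2\varepsilon_nR_{m_n}$ of the faces. The exceptional set has measure at most $C/L+o(1)$. For large $L$, this is a contradiction. ∎

**Remark 1.** Convexity cannot be omitted from Theorem 3. In an annulus, Theorem 1 applied to radial functions gives a nonzero radial solution of (3) with $w=1$ for every $\varepsilon>0$. It is not a packing. For $\varepsilon\le1$ it yields an attached state with $\lambda=(a+b\|v\|^2)/\varepsilon^2$, and this $\lambda$ tends to infinity as $\varepsilon\to0$.

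**Remark 2.** In [3], the control has a separate small coefficient $\mu$. The substitution $u=(\mu/\lambda)^{1/p}\tilde u$ reduces the load $\lambda|u|^{q-2}u+\mu w$ to that of (1), with $\lambda^{1/p}\mu^{1-1/p}$ in place of $\lambda$ and $b(\mu/\lambda)^{2/p}$ in place of $b$. The constants in Theorems 3 and 4 depend on $b$ only through an upper bound. These theorems therefore also cover fixed $\mu>0$ and $\lambda\to\infty$.

## 4. Optimal Controls and Densest Sphere Packings

We assume the following.

- $(g_1)$ $g$ and $l$ are Carathéodory functions, and $\sup_{|t|\le M}(|g(\cdot,t)|+|l(\cdot,t)|)\in L^1(\Omega)$ for every $M$.
- $(g_2)$ $g$ is bounded below by an integrable function of $x$, and $g(x,t)\to+\infty$ as $t\to-\infty$ for a.e. $x$.

For fixed large $\lambda$, the pairs $(w,u)$ with $w\in\mathcal U$ and $u\in S(w)$ form a compact subset of $C(\overline\Omega)\times C^1(\overline\Omega)$, by Proposition 1 and (3). This set is nonempty because $0\in S(w)$. So $(\mathcal P_\lambda)$ has an optimal pair. Define
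$$\bar g(x,m)=\frac1{|B_1|}\int_{B_1}\big[g(x,-m^{1/p}Q(y))-g(x,0)\big]dy.$$

**Lemma 2.** *Let $\lambda_n\to\infty$ and $w_n\to w$ in $\mathcal W$, and let $u_n\in S(w_n)$ be attached. Along a subsequence, there is a measurable $\vartheta$ with $0\le\vartheta\le\Theta_N\chi_{\Omega_w}$ such that, for every $g$ satisfying $(g_1)$,*
$$\int_\Omega g(x,u_n)\,dx\to\int_\Omega\big[g(x,0)+\vartheta(x)\,\bar g(x,m_w)\big]dx.$$

*Proof.* Apply Proposition 5 and put $\vartheta(x)=\mathbb P_x\{V(0)>0\}$. Let $V$ be a packing of level $m_w$ and radius $R_{m_w}$, and let $\vartheta_L(V)$ be the fraction of $(0,L)^N$ on which $V>0$. The balls meeting the faces of this cube contribute $O(1/L)$. So, uniformly in $V$ as $L\to\infty$, we have $\vartheta_L(V)\le\Theta_N+o(1)$ and
$$L^{-N}\int_{(0,L)^N}g(x,-V(y))\,dy=g(x,0)+\vartheta_L(V)\,\bar g(x,m_w)+o(1).$$
Take expectations and use translation invariance. This gives $\vartheta\le\Theta_N$ and $\mathbb E_xg(x,-V(0))=g(x,0)+\vartheta(x)\bar g(x,m_w)$. The assertion follows from (5). ∎

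**Lemma 3.** *Let $w\in\mathcal W$, and let $A\subset\Omega_w$ be a finite union of disjoint open cubes. For large $\lambda$ there are attached states $u_\lambda\in S(w)$ such that $-u_\lambda$ is a packing of level $m_w$, its balls lie in $A$, and their total volume tends to $\Theta_N|A|$.*

*Proof.* We may assume $A\ne\emptyset$. With $m=m_w$ and suitable constants $c_1,c_2>0$, relation (7) reads
$$k=k(r):=c_1\lambda r^{4-N}-c_2r^{2-N}.$$
For $r=t\lambda^{-1/4}$, we have $k(r)|B_r|\to c_1|B_1|t^4$, locally uniformly in $t>0$.

Fix $0<\vartheta_1<\vartheta_2<\Theta_N$. Choose $t_1<t_2$ such that this limit lies in $(\vartheta_1|A|,\vartheta_2|A|)$ for $t\in[t_1,t_2]$. The values of $k(r)$ at the two ends differ by a quantity of exact order $\lambda^{N/4}$ if $N\ne4$, and $\lambda^{1/2}$ if $N=4$. So for large $\lambda$, $k(r)$ is an integer for some $t\in[t_1,t_2]$.

Since $\vartheta_2<\Theta_N$ and $r\to0$, that many disjoint balls of radius $r$ fit in $A$. As $w=m_w$ on $A$, the corresponding packing satisfies (2) and (3). A diagonal argument with $\vartheta_1\uparrow\Theta_N$ completes the proof. ∎

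**Theorem 5.** *Let $\Omega$ be any smooth bounded domain, let $\mathcal U\subset\mathcal W$ be nonempty, closed, and convex, and assume $(g_1)$ and $(g_2)$. Put*
$$J_\infty(w)=\int_\Omega\big[g(x,0)+l(x,w)\big]dx+\Theta_N\int_{\Omega_w}\min\{\bar g(x,m_w),0\}\,dx.$$
*Then*
$$\lim_{\lambda\to\infty}\min(\mathcal P_\lambda)=\min_{w\in\mathcal U}J_\infty(w).\tag{14}$$
*If $(w_n,u_n)$ is optimal for $\lambda_n\to\infty$ and $w_n\to w$, then $w$ minimizes $J_\infty$. Moreover, on $A_w=\{x\in\Omega_w:\bar g(x,m_w)<0\}$ the states attain the optimal packing density, in the sense that*
$$u_n\rightharpoonup-\Theta_N\,\frac{m_w^{1/p}}{|B_1|}\int_{B_1}Q\quad\text{weakly* in }L^\infty(A_w).\tag{15}$$

*Proof.* Fix $w\in\mathcal U$ and $A$ as in Lemma 3. Apply Lemma 2 to any sequence of the states $u_\lambda$. Taking $g(x,t)=t\chi_{\Omega\setminus A}(x)$ shows that $\vartheta=0$ outside $A$. Taking $g(x,t)=t$ shows that $\int\vartheta=\Theta_N|A|$. Hence $\vartheta=\Theta_N\chi_A$, and
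$$\limsup_{\lambda\to\infty}\min(\mathcal P_\lambda)\le\int_\Omega\big[g(x,0)+l(x,w)\big]dx+\Theta_N\int_A\bar g(x,m_w)\,dx.$$
The set $\Omega_w$ is the intersection of $\Omega$ with a convex set, so it differs from its interior by a null set. Thus $A_w$ can be approximated in measure by such sets $A$. It follows that
$$\limsup_{\lambda\to\infty}\min(\mathcal P_\lambda)\le\inf_{\mathcal U}J_\infty.\tag{16}$$

Now let $(w_n,u_n)$ be optimal, with $\lambda_n\to\infty$. By compactness, we may assume that $w_n\to w\in\mathcal U$. Along detached states, $J\to\infty$ by Proposition 1, $(g_2)$, and Fatou's lemma. So $u_n$ is attached for large $n$. By Lemma 2, along a subsequence,
$$J(w_n,u_n)\to\int_\Omega\big[g(x,0)+l(x,w)+\vartheta\,\bar g(x,m_w)\big]dx\ge J_\infty(w).$$
Together with (16), this proves (14) and the minimality of $w$. It also forces equality in the last display, so $\vartheta=\Theta_N$ a.e. in $A_w$. Lemma 2 with $g(x,t)=\varphi(x)t$, $\varphi\in L^1(A_w)$, gives (15) along the subsequence. The limit does not depend on the subsequence, so (15) holds. ∎

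**Remark 3.** Take $\mathcal U=\{1\}$, $l=0$, and the tracking cost $g=(u+z)^2$, where the constant $z$ satisfies $2z\int Q>\int Q^2$. Then
$$\lim_{\lambda\to\infty}\frac{\min(\mathcal P_\lambda)}{|\Omega|}=z^2-\frac{\Theta_N}{|B_1|}\int_{B_1}(2zQ-Q^2).$$
Finding this limit for any one domain is thus equivalent to finding $\Theta_N$. The classical value $\Theta_2=\pi/\sqrt{12}$, and the values $\Theta_3=\pi/\sqrt{18}$ [23], $\Theta_8=\pi^4/384$ [24], and $\Theta_{24}=\pi^{12}/12!$ [25], give the limit in these dimensions.

The packing density also counts the critical values, that is, the values taken on $S(w)$ by the energy
$$I(u)=\frac a2\|u\|^2+\frac b4\|u\|^4-\lambda\int_\Omega\Big(\frac{|u|^q}q+wu\Big)dx.$$

**Theorem 6.** *Let $N\in\{2,3\}$, let $\Omega$ be convex, and let $\mathcal U=\{1\}$. Let $r_k$ be the positive root of (7) with $m=1$, and let $k_\lambda$ be the largest $k$ such that $k$ disjoint balls of radius $r_k$ fit in $\Omega$. For large $\lambda$, the functional $I$ has exactly $k_\lambda$ positive critical values, and*
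$$k_\lambda\sim\Big(\frac{\Theta_N|\Omega|}{|B_1|}\Big)^{1-N/4}\Big(\frac\lambda{bR^2\|Q\|^2}\Big)^{N/4}\quad\text{as }\lambda\to\infty.$$
*If, in addition, $(g_1)$ and $(g_2)$ hold, $g$ is independent of $x$, and $\bar g(1)<0$, then for large $\lambda$ the optimal states are exactly the states of Theorem 3 with $k=k_\lambda$.*

*Proof.* For $N=2,3$, the root $r_k$ is unique and increases strictly with $k$. So the numbers of balls occurring in Theorem 3 are $0,1,\dots,k_\lambda$. For these states, (13) with $X=x$ gives
$$\lambda\int_\Omega\Big(\frac{v^q}q-v\Big)=\frac{N-2}{2N}(a+b\|u\|^2)\|u\|^2,$$
and hence
$$I(u)=\frac aN\|u\|^2+\frac{4-N}{4N}\,b\|u\|^4.$$
Since $\|u\|^2=kr_k^{N-2}\|Q\|^2$, this value increases strictly with $k$ and vanishes for $k=0$.

For a detached state, testing (3) with $v$ gives
$$I(u)=\Big(\frac12-\frac1q\Big)a\|u\|^2-\Big(\frac1q-\frac14\Big)b\|u\|^4+\Big(1-\frac1q\Big)\lambda\int_\Omega v.$$
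This is negative for large $\lambda$, because $\|u\|\ge c\lambda^{1/(4-q)}$. This proves the count.

Put $r=r_{k_\lambda}$. Lemmas 2 and 3 give $k_\lambda|B_r|\to\Theta_N|\Omega|$. By (7), $\lambda r^4\to bR^2\|Q\|^2\Theta_N|\Omega|/|B_1|$, and the asymptotic formula follows.

Finally, optimal states are attached for large $\lambda$. A state with $k$ balls has cost $J(1,0)+k|B_{r_k}|\,\bar g(1)$, which decreases strictly with $k$. ∎
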